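# A Short Proof of the Error Bound for Gradient-Based Markov Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Markov subsampling (GMS) fits a linear model to a small part of a large dataset, chosen by a Markov chain. Gong, Xi, and Xu bounded its estimation error in terms of the right spectral gap of the chain. Their proof imports the optimal Hoeffding inequality for Markov chains and a perturbation bound for matrix inverses. We give a short, self-contained proof that needs neither. Its main step is the Cauchy–Schwarz inequality, applied after a cyclic shift of coordinates. The sample size and confidence level are unchanged, the chain may be nonreversible, and the constant improves from $\sigma\|\Sigma^{-1}\|^2$ to $\sigma\|\Sigma^{-1}\|^{1/2}$. We also state the hypotheses that the original proof uses tacitly, and show that the one on the noise cannot be omitted.

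## Introduction

When a dataset is too large for least squares, one can fit the model to a subsample. The points may be chosen by their leverage scores (Drineas et al. 2012) or by their loss gradients at a pilot estimate (Zhu 2016). The GMS algorithm (Gong, Xi, and Xu 2020) chooses them by a Markov chain that favours small gradients. The main theorem of that paper bounds the error from $m$ samples in dimension $d$ by a multiple of $\sqrt{d\log(d/\delta)/m}$, with confidence $1-2\delta$.

The difficulty of the theorem lies in the dependence between samples. The original proof delegates it to the Hoeffding inequality of Fan, Jiang, and Sun (2021). That inequality rests on approximation by simple functions, Weyl's theorem on the essential spectrum, and comparison with a two-state chain (León and Perron 2004). Its version for the right spectral gap also uses the power inequality for the numerical radius (Pearcy 1966), in a step questioned by Huang and Li (2024).

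The closest simplification is due to Kachaiev (2026). It proceeds through an operator factorization, a rank-one resolvent criterion, a convexity reduction and the classical Hoeffding lemma. It is stated for the absolute spectral gap, which can vanish when the right gap does not. The moment argument of Rao (2019) also uses the absolute gap. Huang and Li (2024) and Zhu (2026) allow a weaker gap, at the price of longer estimates and larger constants.

In this paper, we prove the whole theorem from first principles. We list the first $k$ conditional moment generating functions along the chain and pair this list with its cyclic shift. After the Cauchy–Schwarz inequality and the definition of the gap are applied, all terms but two cancel. What remains is the required concentration bound. No spectral theory, comparison chain or classical Hoeffding lemma is needed.

The published statement leaves several hypotheses implicit, and as an unconditional claim about the algorithm it is false. We prove it under the hypotheses on which its original proof relies.

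Section 2 fixes notation. Section 3 recalls GMS and lists those hypotheses. Section 4 contains the proof. Section 5 gives the counterexample to the unconditional claim, and Section 6 concludes.

## Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. All functions are real and measurable.

**Definition 1** *A random variable $U$ is $\mathrm{subG}(\tau^2)$ if $\mathbb{E}e^{tU}\le e^{t^2\tau^2/2}$ for all $t\in\mathbb{R}$. A random vector is $\mathrm{subG}(\tau^2)$ if its inner product with every unit vector is.*

For such a variable $U$, Markov's inequality with $t=s/\tau^2$ gives, for either sign,
$$\mathbb{P}(\pm U\ge s)\le e^{-s^2/(2\tau^2)},\qquad s>0. \tag{1}$$

Let $\{z_i\}_{i\ge1}$ be a Markov chain on a general state space, with kernel $P$ and invariant distribution $\pi$. Write $\pi(h)=\int h\,\mathrm{d}\pi$, $\langle g,h\rangle=\pi(gh)$, $\|h\|_\pi^2=\pi(h^2)$ and $Ph(z)=\int h(z')P(z,\mathrm{d}z')$.

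**Definition 2** *The right spectral gap of $P$ is $1-\lambda_r$, where*
$$\lambda_r=\sup\{\langle h,Ph\rangle:\ \|h\|_\pi=1,\ \pi(h)=0\}.$$

Replacing $P$ by $(P+P^*)/2$ does not change this supremum. For $\lambda_r<1$, put
$$\gamma=1-(\lambda_r\vee0)\in(0,1],\qquad \alpha=\frac{1+(\lambda_r\vee 0)}{1-(\lambda_r\vee0)}\ge\frac1\gamma .$$
Splitting $h$ into its mean and its centred part gives
$$\langle h,Ph\rangle\le 1-\gamma\bigl(1-\pi(h)^2\bigr)\qquad\text{whenever }\|h\|_\pi=1. \tag{2}$$

## Gradient-based Markov Subsampling

The data are $n$ pairs $(\mathbf{x},y)$ from the model $y=\mathbf{x}^\top\boldsymbol\beta^*+\varepsilon$, with $\mathbf{x}\in\mathbb{R}^d$. Let $m$ be the subsample size, called $n_{sub}$ in the original paper. GMS has three stages.

- **Pilot.** Fit $\boldsymbol\beta_0$ by least squares to $m$ uniformly chosen points.
- **Gradients.** To each point $z=(\mathbf{x},y)$, assign $\mathbf{g}(z)=-\mathbf{x}(y-\mathbf{x}^\top\boldsymbol\beta_0)$.
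- **Chain.** From the current point $z$, draw uniform candidates $z'$ until one is accepted, and move there. The acceptance probability is $\min\{1,\|\mathbf{g}(z)\|/\|\mathbf{g}(z')\|\}$. After a burn-in, keep $m$ consecutive points $z_1,\dots,z_m$.

Let $\mathbf{X}_S\in\mathbb{R}^{m\times d}$ and $\boldsymbol\varepsilon_S\in\mathbb{R}^m$ collect the retained covariates and noise terms, and put $\hat\Sigma=\mathbf{X}_S^\top\mathbf{X}_S/m$. When $\hat\Sigma$ is invertible, the least squares estimator on the subsample satisfies
$$\hat{\boldsymbol\beta}-\boldsymbol\beta^*=(m\hat\Sigma)^{-1}\mathbf{X}_S^\top\boldsymbol\varepsilon_S. \tag{3}$$

Like the original analysis, ours applies to any chain whose state $z_i$ determines the covariate $\mathbf{x}_i$, under the following hypotheses.

- **(A1)** The chain is stationary with $\lambda_r<1$, the covariates satisfy $\|\mathbf{x}\|\le1$, and $\Sigma=\pi(\mathbf{x}\mathbf{x}^\top)$ is invertible.
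- **(A2)** Given $\mathbf{X}_S$, the vector $\boldsymbol\varepsilon_S$ is $\mathrm{subG}(\sigma^2)$, where $\sigma>0$.

**Remark 1** The original proof assumes $\|\mathbf{x}\|\le1$ at its outset. It uses stationarity and $\Sigma=\pi(\mathbf{x}\mathbf{x}^\top)$ when it applies Hoeffding's inequality to $\hat\Sigma-\Sigma$. It uses (A2) when it bounds $\mathbf{X}_S^\top\boldsymbol\varepsilon_S$ with the design treated as fixed. Theorem 1 below also holds if $\Sigma$ is read as the centred covariance under $\pi$, since centring can only increase $\|\Sigma^{-1}\|$.

## Theoretical Assessment

We prove two lemmas about a stationary chain with $\lambda_r<1$, and then deduce the error bound.

**Lemma 1** *Let $w>0$ be such that $w$ and $1/w$ are bounded. Suppose that $\pi(w)\le1$ and that $\langle h,Ph\rangle\le\pi(h^2/w)$ for all bounded $h$. Then $\mathbb{E}[w(z_1)\cdots w(z_m)]\le1$ for every $m\ge1$.*

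PROOF. Put $u_1=w$ and $u_{i+1}=w\,Pu_i$. By the Markov property, the expectation in question is $\pi(u_m)$. The case $m=1$ is a hypothesis.

Fix $k\ge1$ and let $h=(u_1^2+\dots+u_k^2)^{1/2}$. The vectors $(u_1,u_2,\dots,u_k)(z)$ and $(u_k,u_1,\dots,u_{k-1})(z')$ have lengths $h(z)$ and $h(z')$. By Cauchy–Schwarz,
$$u_1(z)u_k(z')+\sum_{i=2}^k u_i(z)u_{i-1}(z')\le h(z)h(z').$$
Integrate against $\pi(\mathrm{d}z)P(z,\mathrm{d}z')$ and use $Pu_i=u_{i+1}/w$:
$$\pi(u_{k+1})+\sum_{i=2}^k\pi(u_i^2/w)\le\langle h,Ph\rangle\le\sum_{i=1}^k\pi(u_i^2/w).$$
Cancelling the common terms leaves $\pi(u_{k+1})\le\pi(u_1^2/w)=\pi(w)\le1$. ∎

**Lemma 2** *If $f$ takes values in an interval of length $1$, then*
$$\frac1m\sum_{i=1}^m f(z_i)-\pi(f)\ \text{ is }\ \mathrm{subG}\Bigl(\frac{1}{2\gamma m}\Bigr).$$

PROOF. We may assume $\pi(f)=0$. It suffices to check the hypotheses of Lemma 1 for $w=\exp\bigl(tf-t^2/(4\gamma)\bigr)$ and every $t\in\mathbb{R}$.

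Let $h$ be bounded with $\|h\|_\pi=1$, and put $v=\sqrt{1-\pi(h)^2}$. Let $c$ be the midpoint of the interval. Since $\|h\pm1\|_\pi^2=2\pm2\pi(h)$,
$$|\pi(fh^2)|=\bigl|\pi\bigl((f-c)(h^2-1)\bigr)\bigr|\le\tfrac12\|h-1\|_\pi\|h+1\|_\pi=v. \tag{4}$$
Using $e^s\ge1+s$ and completing the square, we get
$$\pi(h^2/w)\ge1+\frac{t^2}{4\gamma}-|t|v\ge1-\gamma v^2 .$$
The right side is at least $\langle h,Ph\rangle$ by (2), and at least $\pi(h)^2$ because $\gamma\le1$. By homogeneity, $\pi(h^2/w)$ dominates both quantities for every bounded $h$. Taking $h=w$ gives $\pi(w)^2\le\pi(w)$, so $\pi(w)\le1$. ∎

**Theorem 1** *Assume (A1) and (A2), and let $0<\delta<1/2$. If $m\ge8\alpha d^2\|\Sigma^{-1}\|^2\log(d^2/\delta)$, then with probability at least $1-2\delta$ the matrix $\hat\Sigma$ is invertible and*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\sqrt{\frac{8d\log(d/\delta)}{m}}. \tag{5}$$
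*This holds with $C=\sigma\|\Sigma^{-1}\|^{1/2}$, and hence with the original constant $C=\sigma\|\Sigma^{-1}\|^2$.*

PROOF. Write $\kappa=\|\Sigma^{-1}\|$ and $L=\log(d/\delta)$. Then $\gamma m\ge8d^2\kappa^2L$. Also $\operatorname{tr}\Sigma\le1$, so $\kappa\ge d\ge1$ and it suffices to treat the first constant.

Since $\|\mathbf{x}\|\le1$, the diagonal entries of $\mathbf{x}\mathbf{x}^\top$ lie in $[0,1]$ and the others lie in $[-\frac12,\frac12]$. Lemma 2 and (1) give
$$\mathbb{P}\Bigl(\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\ge\frac1{2d\kappa}\Bigr)\le2d^2e^{-\gamma m/(4d^2\kappa^2)}\le2d^2e^{-2L}=2\delta^2\le\delta .$$
Outside this event $\|\hat\Sigma-\Sigma\|\le1/(2\kappa)$, and therefore
$$\lambda_{\min}(\hat\Sigma)\ge\frac1{2\kappa}. \tag{6}$$

Now condition on a design satisfying (6). The matrix $A=(m\hat\Sigma)^{-1}\mathbf{X}_S^\top$ has $AA^\top=(m\hat\Sigma)^{-1}$, so its rows have squared length at most $2\kappa/m$. By (3) and (A2), each coordinate of $\hat{\boldsymbol\beta}-\boldsymbol\beta^*=A\boldsymbol\varepsilon_S$ is $\mathrm{subG}(2\kappa\sigma^2/m)$. By (1), all $d$ coordinates are at most $\sigma\sqrt{8\kappa L/m}$ in absolute value, except with probability $2de^{-2L}\le\delta$. Summing their squares gives (5). ∎

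**Remark 2** The original proof uses (A2) only through one consequence: each coordinate of $\boldsymbol\xi=\mathbf{X}_S^\top\boldsymbol\varepsilon_S/m$ is $\mathrm{subG}(\sigma^2/m)$. With the original constant $C=\sigma\kappa^2$, this weaker hypothesis suffices here too. Let $r$ be the right side of (5) for that constant.

If $d\ge2$, then (1) gives $\|\boldsymbol\xi\|\le\sigma\sqrt{4dL/m}$ except with probability $2de^{-2L}\le\delta$. Together with (6) and $\kappa\ge2$, this yields $\|\hat\Sigma^{-1}\boldsymbol\xi\|\le2\kappa\|\boldsymbol\xi\|\le r$.

If $d=1$, both $\Sigma-\hat\Sigma$ and $\xi/r$ are $\mathrm{subG}(1/(8\kappa^2L))$. By Cauchy–Schwarz, the two variables $\Sigma-\hat\Sigma\pm\xi/r$ are $\mathrm{subG}(1/(2\kappa^2L))$. By (1), each reaches $\Sigma=1/\kappa$ with probability at most $e^{-L}=\delta$. If neither does, then $|\xi|<r\hat\Sigma$, which gives $\hat\Sigma>0$ and (5).

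**Remark 3** Lemma 1 is a case of Berger's power inequality (Pearcy 1966), whose use in this problem is due to Fan, Jiang, and Sun (2021). Huang and Li (2024) noted that the general inequality requires complex scalars. For nonnegative matrices the real and complex numerical radii agree (Goldberg, Tadmor, and Zwas 1975). The cyclic argument above needs neither result.

Inequality (4) is the classical comparison of total variation with Hellinger affinity. The route from a spectral gap through such a total variation bound to a Hoeffding inequality is that of Guillin et al. (2009, Section 3), who work in continuous time. The entrywise treatment of $\hat\Sigma$ follows the original proof, and conditioning on the design is standard.

**Remark 4** The variance proxy in Lemma 2 is at most twice the optimal value $\alpha/(4m)$. Accepting this factor is what removes the two-state calculation. It costs nothing in Theorem 1, because the original sample size allows the entries of $\mathbf{x}\mathbf{x}^\top$ a range of length $2$, whereas length $1$ suffices.

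The prediction error can be bounded in the same setting. Let $\mathbf{X}$ be the full design matrix and $\Sigma_n=\mathbf{X}^\top\mathbf{X}/n$. Since $\|\mathbf{X}\mathbf{u}\|^2/n\le\lambda_{\max}(\Sigma_n)\|\mathbf{u}\|^2$ for all $\mathbf{u}$, Theorem 1 gives the following.

**Corollary 1** *In the setting of Theorem 1, with probability at least $1-2\delta$,*
$$\frac1n\|\mathbf{X}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\|^2\le\sigma^2\|\Sigma^{-1}\|\,\lambda_{\max}(\Sigma_n)\,\frac{8d\log(d/\delta)}{m}.$$

## An Example

GMS looks at the responses when it selects points. Sub-Gaussian noise in the full dataset therefore does not imply (A2). We show that it does not imply (5) either.

Take $d=1$ and $x\equiv1$, so that $\Sigma=1$. Let the $n$ noise terms be independent, equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. They are centred and bounded, hence sub-Gaussian. Let $q$ be the fraction of points with noise $2$, and let $b=\beta_0-\beta^*$.

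Given the data and the pilot, GMS is a two-state chain, whose states we label by their noise values. If $|b|<1/2$, the two gradient norms are $1+b$ and $2-b$, with ratio $a=(1+b)/(2-b)<1$. Thus
$$P(-1,2)=\frac{qa}{1-q+qa},\qquad P(2,2)=q.$$
Let $m\to\infty$, with $n\ge m$ growing as fast as we like. Then $(q,b)\to(1/3,0)$ in probability, and these transition probabilities tend to $1/5$ and $1/3$. Consequently
$$\lambda_r\to\frac2{15},\qquad\pi(\{2\})\to\frac3{13},\qquad\pi(\varepsilon)\to-\frac4{13}.$$

Start the chain from $\pi$ and fix $\delta<1/2$. With probability tending to one, (A1) and the sample size condition hold. However, $\hat\beta-\beta^*$ is the average of the selected noise terms. By Lemma 2, applied to $\varepsilon/3$, it tends to $-4/13$ in probability, while the right side of (5) tends to zero. Both states have mass bounded away from zero, so the same limit holds from any starting point.

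## Conclusion

We have proved the error bound of Gong, Xi, and Xu from first principles, with the same sample size and confidence level and with a constant that is never larger. The dependence between samples is handled by one cyclic cancellation, valid on any state space and without reversibility. The bound requires a hypothesis on the selected noise, and this must be checked separately for any sampler that uses the responses.

## References

Drineas, P.; Magdon-Ismail, M.; Mahoney, M. W.; and Woodruff, D. P. 2012. Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research* 13:3475–3506.

Fan, J.; Jiang, B.; and Sun, Q. 2021. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research* 22(139):1–35. Preprint arXiv:1802.00211.

Goldberg, M.; Tadmor, E.; and Zwas, G. 1975. Numerical radius of positive matrices. *Linear Algebra and its Applications* 12:209–214.

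Gong, T.; Xi, Q.; and Xu, C. 2020. Robust gradient-based Markov subsampling. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 34.

Guillin, A.; Léonard, C.; Wu, L.; and Yao, N. 2009. Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields* 144:669–695. Preprint arXiv:0706.4193.

Huang, D., and Li, X. 2024. Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. *arXiv preprint arXiv:2408.04930*.

Kachaiev, O. 2026. A short operator proof of Hoeffding inequalities for Markov chains. *arXiv preprint arXiv:2609.23098*.

León, C. A., and Perron, F. 2004. Optimal Hoeffding bounds for discrete reversible Markov chains. *The Annals of Applied Probability* 14(2):958–970.

Pearcy, C. 1966. An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal* 13(3):289–291.

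Rao, S. 2019. A Hoeffding inequality for Markov chains. *Electronic Communications in Probability* 24. Preprint arXiv:1806.11519.

Zhu, J.-X. 2026. Bernstein-type inequalities for Markov processes via resolvent estimates. *arXiv preprint arXiv:2611.21444*.

Zhu, R. 2016. Gradient-based sampling: An adaptive importance sampling for least-squares. In *Advances in Neural Information Processing Systems*, 406–414.
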